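\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Bin}{\operatorname{Binomial}}
\newcommand{\calK}{\mathcal{K}}

\title{A Short Proof of the Mass-Controlled Certificate\\
for Aggregate Disambiguation Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite panel of evaluators may decide differently from the population that supplied it.  Lago, Castellana, and Nem\v{s}e give a lower confidence bound on the fraction of candidate solutions for which this is unlikely.  Their theorem assumes i.i.d.\ candidates, an independent i.i.d.\ sample of shared evaluators, and a finite grid of panel sizes fixed in advance.  We prove it under the same assumptions from one affine inequality, which relates the confidence of the entire certificate to the miss probability of a single observed interval.  The proof takes two paragraphs and includes the validity of the binomial inversion.  It gives confidence $(1-\eta_E)(1-\eta_G)$ in place of $1-\eta_E-\eta_G$, where $\eta_E$ and $\eta_G$ are the two failure budgets.  It uses the same features of the design as the original proof, with fewer intermediate constructions.  When the sets of acceptable evaluator means are nested over the grid, as for majority rule with odd panels, a different counting argument gives confidence $1-\eta_E-\eta_G$ for every joint law of the vote counts with the correct binomial marginals given the candidates.
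\end{abstract}

\section{Introduction}\label{sec:introduction}

Estimating the proportion of good units in a population is routine when each sampled unit can be inspected without error.  Evaluation by panels offers no such inspection.  Whether a panel is likely to agree with its population on a candidate answer depends on an unknown acceptance rate.  That rate must itself be estimated, and if the same evaluators judge every candidate, many of the estimates can fail together.

Lago, Castellana, and Nem\v{s}e~\cite{lago2026} study this problem for \emph{aggregate disambiguation systems}, which generate a candidate resolution and decide on it by a vote.  Their main result, the mass-controlled operational certificate~\cite[Theorem~2.1]{lago2026}, allows the analyst to count the candidates that appear good, compute an ordinary binomial lower limit, and subtract a fixed allowance $\xi_E$.

This note derives that theorem from the inequality
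\begin{equation}\label{eq:affine}
\Prob(\text{all reported bounds hold})
\geq
(1-\eta_G)\left(1-\frac{\Prob(\text{the first interval misses its mean})}{\xi_E}\right),
\end{equation}
where $\eta_G$ is the total failure level of the binomial limits.  Both sides are affine in $\Prob$, so it is enough to check the inequality with the evaluators held fixed.  The sampled candidates then give independent trials, and what remains is one binomial tail.

\subsection{Relation to prior work}

We know of no proof of the certificate other than the original one, and we take it as the point of comparison.

\paragraph{The original argument.}
The proof in~\cite[Appendix~E.4]{lago2026} assigns an interval to every generator configuration, sampled or not.  It forms the random mass of missed intervals and the random masses of certified intervals.  It controls the former by Tonelli's theorem and Markov's inequality, controls the latter by conditional binomial inversion, and intersects the two resulting events.  We take two observations from that work: a wrong certificate requires a missed interval, and fixing the evaluators makes the candidates' outcomes independent.

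\paragraph{Binomial inversion and failure proportions.}
The exact limits are due to Clopper and Pearson~\cite{clopper1934}.  Checking them at a critical count is the standard argument; see Langford~\cite{langford2005} on tail inversion.  Selection from a grid by multiple testing is as in Learn-then-Test~\cite{angelopoulos2025}.  Blanchard and Fleuret~\cite[Sections~2.2--2.3]{blanchard2006} control the proportion of failed confidence statements by averaging and Markov's inequality, which is the principle behind the allowance $\xi_E$.

\paragraph{Two-level guarantees.}
Cohen et al.~\cite[Appendix~D]{cohen2019} correct a count of randomized certificates for occasional failures.  Park et al.~\cite{park2022} and Schnitzer et al.~\cite{schnitzer2026} combine sampling within tasks with sampling across tasks, using a separate sample for each task.  The design considered here reuses one sample of evaluators.

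\paragraph{Random thresholds.}
Our second argument compares a count of misses with an auxiliary binomial variable $D$.  The formula for $\E[1/(D+1)]$ is classical~\cite{chao1972} and is a familiar device in adaptive false discovery rate control~\cite{benjamini2006}.  Ramdas and Manole~\cite{ramdas2023} study Markov's inequality with randomized thresholds.

\subsection{Contributions and organization}

The note provides:
\begin{enumerate}[leftmargin=*,itemsep=2pt,topsep=3pt]
\item a shorter, self-contained proof of the certificate under its original sampling design, for every threshold, finite predeclared grid, and valid binomial interval rule (Theorem~\ref{thm:main}); and
\item for nested good sets only, a second proof that never conditions on the evaluators and allows any dependence among the conditionally binomial vote counts (Proposition~\ref{prop:nested}).
\end{enumerate}
The first result does not use the second.  Section~\ref{sec:methodology} gives the model and statements, and Section~\ref{sec:discussion} compares the arguments.  The complete proofs are in the appendices.

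\section{Methodology}\label{sec:methodology}

\subsection{System and estimand}

Fix a problem.  A generator configuration $u$, with law $\pi$, produces a resolution.  An evaluator episode $z$, with law $\nu$, casts a jointly measurable vote $Y(z,u)\in\{0,1\}$ on it.  This includes the model of~\cite{lago2026}: there the vote depends on $u$ through a countably valued resolution, so $\{Y=1\}$ is a countable union of measurable rectangles.  The acceptance mean of $u$ is
\[
p(u)=\int Y(z,u)\,d\nu(z).
\]

For $1\leq s\leq n$, write
\[
t_{n,s}(p)=\Prob\{\Bin(n,p)\geq s\}.
\]
This is the distribution function of the $s$th smallest of $n$ independent uniforms on $[0,1]$, whose law is $\operatorname{Beta}(s,n-s+1)$.  It therefore increases continuously and strictly from zero to one.

Fix a threshold $\tau\in(0,1)$.  The population accepts when $p\geq\tau$, and a fresh panel of size $K$ accepts when it casts at least $q_K=\lceil\tau K\rceil$ positive votes.  The two disagree with probability
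\[
e_K(p)=
\begin{cases}
t_{K,q_K}(p),&p<\tau,\\
1-t_{K,q_K}(p),&p\geq\tau.
\end{cases}
\]
Given a tolerance $\delta$, define the \emph{good set} and its \emph{coverage} by
\[
G_K=\{p\in[0,1]:e_K(p)\leq\delta\},
\qquad
R_K=\pi\{u:p(u)\in G_K\}.
\]
The estimand $R_K$ is written $R_{X;K,\delta}$ in~\cite{lago2026}.

\subsection{Finite-matrix certificate}\label{subsec:certificate}

Before sampling, fix $\delta$, a finite non-empty grid $\calK$ of panel sizes, and $\eta_E,\eta_G,\xi_E\in(0,1)$.  Fix also any rule $c\mapsto I(c)$ giving closed subintervals of $[0,1]$ such that
\begin{equation}\label{eq:interval}
\Prob_{C\sim\Bin(M,p)}\{p\notin I(C)\}\leq\eta_E\xi_E
\qquad\text{for every }p\in[0,1].
\end{equation}
In the \emph{shared-row design}, the generators $u_1,\ldots,u_A$ are i.i.d.\ from $\pi$, the evaluator rows $Z_1,\ldots,Z_M$ are i.i.d.\ from $\nu$, and the two samples are independent.  Column $a$ has count and interval
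\[
C_a=\sum_{b=1}^M Y(Z_b,u_a),
\qquad
I_a=I(C_a)=[L_a,U_a].
\]
It \emph{certifies at $K$} if $L_a\geq\tau$ and $e_K(L_a)\leq\delta$, or if $U_a<\tau$ and $e_K(U_a)\leq\delta$.  Since $e_K$ increases on $[0,\tau)$ and decreases on $[\tau,1]$, either condition puts all of $I_a$ inside $G_K$.  Hence
\begin{equation}\label{eq:sound}
\text{column $a$ certifies at $K$}
\quad\Longrightarrow\quad
p(u_a)\in G_K\ \text{ or }\ p(u_a)\notin I_a.
\end{equation}

Let $S_K$ count the columns that certify at $K$.  The one-sided Clopper--Pearson limit $\ell$ is defined by
\begin{equation}\label{eq:limit}
\ell(0)=0,
\qquad
t_{A,s}(\ell(s))=\frac{\eta_G}{|\calK|}\quad(1\leq s\leq A),
\end{equation}
and the reported bound is
\[
\underline R_K=\max\{0,\ell(S_K)-\xi_E\}.
\]
This is exactly the statistic $\underline R^{\mathrm{mass}}_{K,\delta}$ of~\cite{lago2026}.

\begin{theorem}[Mass-controlled certificate]\label{thm:main}
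In the shared-row design,
\[
\Prob\bigl(R_K\geq\underline R_K\text{ for every }K\in\calK\bigr)
\geq(1-\eta_E)(1-\eta_G)
\geq1-\eta_E-\eta_G.
\]
On this event, any data-dependent $\widehat K\in\calK$ with $\underline R_{\widehat K}\geq1-\beta$ has $R_{\widehat K}\geq1-\beta$.
\end{theorem}

Appendix~\ref{app:main} proves the theorem by checking~\eqref{eq:affine} for each fixed set of rows.

\subsection{Nested good sets}

Conditioning on the rows can be avoided altogether when the good sets are totally ordered by inclusion.  This holds trivially for a single panel size.  It also holds when $\tau=1/2$ and every $K$ is odd.  In that case $e_K(p)=t_{K,q_K}(\min\{p,1-p\})$, so each $G_K$ is a sublevel set of the same function $\min\{p,1-p\}$.  The simulation grid and the pilot grid in~\cite{lago2026} are both of this type.

\begin{proposition}[Certificate from marginals]\label{prop:nested}
Suppose the sets $G_K$, $K\in\calK$, are totally ordered by inclusion.  Let $u_1,\ldots,u_A$ be i.i.d.\ from $\pi$.  Conditional on the whole generator sample, let each $C_a$ be $\Bin(M,p(u_a))$, with any joint law.  Then the bounds computed from these counts as in Section~\ref{subsec:certificate} satisfy
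\[
\Prob\bigl(R_K\geq\underline R_K\text{ for every }K\in\calK\bigr)
\geq1-\eta_E-\eta_G.
\]
\end{proposition}

The proof, in Appendix~\ref{app:nested}, marks a part of the bad population of mass $\xi_E$.  With probability at least $1-\eta_E$, the sample contains as many marked columns as missed intervals, or more.  Every wrong certificate can then be charged to a marked column.

\section{Discussion}\label{sec:discussion}

The original proof establishes two confidence statements about unobserved random masses and then combines them.  Inequality~\eqref{eq:affine} is preserved by averaging, so neither intermediate statement is needed.  Table~\ref{tab:comparison} records the differences.

\begin{table}[htbp]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
Step & Original proof & Appendix~\ref{app:main}\\
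\midrule
Auxiliary objects
& Intervals for all generators, miss mass $F(\mathbf Z)$, certified masses $Q_K(\mathbf Z)$
& The event that the first observed interval misses\\
Evaluator layer
& Mean of $F(\mathbf Z)$, then a tail bound for it
& Hypothesis~\eqref{eq:interval} for that interval\\
Generator layer
& Quoted Clopper--Pearson coverage at the random parameter $Q_K(\mathbf Z)$
& Definition~\eqref{eq:limit} at a deterministic count\\
Conclusion
& Intersect two events and eliminate $F$ and $Q_K$
& Average one inequality\\
\bottomrule
\end{tabularx}
\caption{The two proofs of the full theorem.  Both use~\eqref{eq:sound}, independence given the rows, and a union bound over the grid.}
\label{tab:comparison}
\end{table}

The original proof is already elementary, and our proof of Theorem~\ref{thm:main} simplifies its structure while keeping its underlying principle.  The conditional miss probability of the first interval equals $F(\mathbf Z)$.  Averaging over the rows is Fubini's theorem, and the trivial case of our inequality does the work of Markov's inequality.  The product confidence level could also be extracted from the original argument.  Proposition~\ref{prop:nested} does use a different principle, but we have not extended it to non-nested good sets.

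Inequality~\eqref{eq:affine} uses nothing about the rows except that they are independent of the generators.  Their i.i.d.\ law enters only through the miss probability of one interval.  If persistent provider state, independent of the generators, raises that probability to $\varepsilon$, the same reported bounds still have confidence at least $(1-\eta_G)(1-\varepsilon/\xi_E)$.

Proposition~\ref{prop:nested} addresses a different departure from the design.  When resolutions are judged in a batch, the coupling of the votes may depend on the whole batch, and the representation $Y(Z_b,u_a)$ need not hold.  For nested good sets the certificate remains valid, provided that each count keeps its binomial law given the batch.

\begin{thebibliography}{11}

\bibitem{angelopoulos2025}
A.~N. Angelopoulos, S.~Bates, E.~J. Cand\`es, M.~I. Jordan, and L.~Lei.
Learn then test: Calibrating predictive algorithms to achieve risk control.
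\emph{The Annals of Applied Statistics}, 19(2):1641--1662, 2025.

\bibitem{benjamini2006}
Y.~Benjamini, A.~M. Krieger, and D.~Yekutieli.
Adaptive linear step-up procedures that control the false discovery rate.
\emph{Biometrika}, 93(3):491--507, 2006.

\bibitem{blanchard2006}
G.~Blanchard and F.~Fleuret.
Occam's hammer: a link between randomized learning and multiple testing FDR control, 2006.
arXiv:math/0608713.

\bibitem{chao1972}
M.~T. Chao and W.~E. Strawderman.
Negative moments of positive random variables.
\emph{Journal of the American Statistical Association}, 67(338):429--431, 1972.

\bibitem{clopper1934}
C.~J. Clopper and E.~S. Pearson.
The use of confidence or fiducial limits illustrated in the case of the binomial.
\emph{Biometrika}, 26(4):404--413, 1934.

\bibitem{cohen2019}
J.~M. Cohen, E.~Rosenfeld, and J.~Z. Kolter.
Certified adversarial robustness via randomized smoothing, 2019.
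arXiv:1902.02918.

\bibitem{lago2026}
J.~M. Lago, A.~Castellana, and E.~Nem\v{s}e.
Aggregate disambiguation systems, 2026.
arXiv:2608.30805.

\bibitem{langford2005}
J.~Langford.
Tutorial on practical prediction theory for classification.
\emph{Journal of Machine Learning Research}, 6:273--306, 2005.

\bibitem{park2022}
S.~Park, E.~Dobriban, I.~Lee, and O.~Bastani.
PAC prediction sets for meta-learning, 2022.
arXiv:2207.02440.

\bibitem{ramdas2023}
A.~Ramdas and T.~Manole.
Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities, 2023.
arXiv:2304.02611.

\bibitem{schnitzer2026}
Y.~Schnitzer, M.~Jackermeier, A.~Abate, and D.~Parker.
Probabilistic performance guarantees for multi-task reinforcement learning, 2026.
arXiv:2602.02098.

\end{thebibliography}

\appendix
\section*{Appendices: Proofs}

\section{The Mass-Controlled Certificate}\label{app:main}

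\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V$ be the event that $R_K\geq\underline R_K$ for every $K\in\calK$, and let $B=\{p(u_1)\notin I_1\}$.  Given $u_1$, the count $C_1$ is $\Bin(M,p(u_1))$, so $\Prob(B)\leq\eta_E\xi_E$ by~\eqref{eq:interval}.  Write $\Prob_{\mathbf z}$ for probability over the generators with the rows held at $\mathbf z$.  It suffices to show, for every $\mathbf z$, that
\begin{equation}\label{eq:frozen}
\Prob_{\mathbf z}(V)\geq(1-\eta_G)\left(1-\frac{\Prob_{\mathbf z}(B)}{\xi_E}\right),
\end{equation}
because the rows are independent of the generators, and averaging over them gives $\Prob(V)\geq(1-\eta_G)(1-\eta_E)$.

We may assume $\Prob_{\mathbf z}(B)\leq\xi_E$, since otherwise the right side of~\eqref{eq:frozen} is negative.  Fix $K$, and let $s\in\{1,\ldots,A\}$ be the least count with $\ell(s)>R_K+\xi_E$; if there is none, the bound at $K$ never fails.  Under $\Prob_{\mathbf z}$ the columns are i.i.d., and by~\eqref{eq:sound} each certifies at $K$ with probability at most $R_K+\Prob_{\mathbf z}(B)<\ell(s)$.  Since $t_{A,s}$ is increasing,
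\[
\Prob_{\mathbf z}(\underline R_K>R_K)
\leq\Prob_{\mathbf z}(S_K\geq s)
\leq t_{A,s}(\ell(s))
=\frac{\eta_G}{|\calK|}.
\]
Summing over $K$ gives $\Prob_{\mathbf z}(V)\geq1-\eta_G$, which implies~\eqref{eq:frozen}.  The claim about $\widehat K$ follows from the definition of $V$.
\end{proof}

\section{Nested Good Sets Under Arbitrary Dependence}\label{app:nested}

\begin{proof}[Proof of Proposition~\ref{prop:nested}]
A bound with $R_K+\xi_E\geq1$ cannot fail.  Ignore those sizes, leaving $\ell$ unchanged; if none remain, we are done.  Let $G$ be the largest remaining good set and $r<1-\xi_E$ its coverage.  Give each column a coin with heads probability $\xi_E/(1-r)$, independent of everything else.  Call column $a$ \emph{marked} if $p(u_a)\notin G$ and its coin shows heads.  Put
\[
D=\#\{a:a\text{ is marked}\},
\qquad
W_K=\#\{a:p(u_a)\in G_K\},
\qquad
N=\#\{a:p(u_a)\notin I_a\}.
\]
No marked column is counted by $W_K$, because $G_K\subseteq G$.  The generator--coin pairs are i.i.d., so
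\[
D\sim\Bin(A,\xi_E),
\qquad
W_K+D\sim\Bin(A,R_K+\xi_E).
\]

Given the generators and coins, $D$ is fixed and $N$ has mean at most $A\eta_E\xi_E$ by~\eqref{eq:interval}.  Since $N>D$ means $N\geq D+1$, and $1/(D+1)=\int_0^1x^D\,dx$,
\[
\Prob(N>D)
\leq\E\frac{N}{D+1}
\leq A\eta_E\xi_E\int_0^1(1-\xi_E+\xi_Ex)^A\,dx
\leq\frac{A\eta_E\xi_E}{(A+1)\xi_E}
\leq\eta_E.
\]

On $\{N\leq D\}$, implication~\eqref{eq:sound} gives $S_K\leq W_K+N\leq W_K+D$ for every remaining $K$.  A failure at $K$ then requires $W_K+D\geq s$, where $s$ is the least count with $\ell(s)>R_K+\xi_E$; if there is no such count, failure is impossible.  By~\eqref{eq:limit},
\[
\Prob(W_K+D\geq s)=t_{A,s}(R_K+\xi_E)\leq t_{A,s}(\ell(s))=\frac{\eta_G}{|\calK|}.
\]
Adding these probabilities to $\Prob(N>D)$ bounds the total failure probability by $\eta_E+\eta_G$.
\end{proof}

\end{document}
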